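# When Is Fairness Free in Rumor Mitigation? A Sharp Spectral Threshold for Scaled Weighted Cascades

Claude

*Autonomous unpublished manuscript*

***Abstract*—A truth campaign may protect some groups from a rumor far better than others. We determine when preventing this has a cost. The setting is the TCIC model without activation windows, on undirected networks with large average degree and a spectral gap, where edges into $v$ have probability $\min\{1,R/d(v)\}$ and $R>1$. Let $\lambda$ bound the spectral cohesion of small communities. Let $m$ be the meeting probability of the rumor, assumed at least that of the truth, and put $z=1+m(R-1)$. If**
$$2\sqrt{1-\lambda^2}\,\operatorname{artanh}\sqrt{1-\lambda^2}\;>\;\frac{z\ln z}{mR},$$
**then all seed sets of small volume leave all well-spread groups with nearly the same exposure to the rumor. For a rumor that reaches a constant share of the network, maximin fairness then has vanishing additive cost. If the inequality is reversed and the truth is strictly slower, there are networks where the best seed set removes almost all of the loss, while every fair seed set removes almost none.**

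***Index Terms*—Rumor Mitigation, Price of Fairness, Competing Cascades, Phase Transition**

## I. Introduction

A platform can oppose a rumor by asking a few users to spread a correction. Fu, Chang, Ke and Chen [1] introduced the FAIR-TLRM problem for choosing these users. Its objective is the engagement-weighted loss that is averted. Its constraint is that the worst-off group keeps an $\alpha$ fraction of its best achievable protection.

**Motivating Observations.** The experiments in [1] show that the cost of this constraint varies widely. The fair algorithm retains about 95% of the unconstrained reward on a densely connected network and about 60% on a dispersed one. The cost falls when the rumor is slowed. Seeds chosen for engagement also do almost as well on the plain count of rescued users. These observations raise a question that comes before algorithm design: *on which networks, and for which rumors, is there any conflict between fairness and effectiveness?*

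We answer it for scaled weighted cascades on undirected networks of large average degree. Two rates compete. The logarithm of the cascade's volume grows by $\ln z$ per step. Meanwhile the network disperses the cascade, producing entropy at rate at least $(mR/z)h(\lambda)$, where
$$h(\lambda)=2\sqrt{1-\lambda^2}\,\operatorname{artanh}\sqrt{1-\lambda^2}.$$
If dispersal is faster, both campaigns forget where they started before they become large. The seeds then influence how many users are saved, but not which groups they belong to. If growth is faster, a rumor can travel as a saturated front through nested communities, and the platform may have to choose whom to protect.

For example, take $\lambda=0.8$ and a rumor that crosses an edge in one step. The threshold is $R\approx2.30$. Slowing the rumor sixfold, with the truth still no faster, raises it to $R\approx3.40$. The second-moment condition $R\lambda^2<1$, of Kesten–Stigum type, would stop at $R\approx1.56$.

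**Challenges.** The network and both seed sets are arbitrary. Small communities can saturate while the cascade is still globally tiny, and truth seeds can obstruct the rumor for an unbounded time. Thus neither a branching approximation nor a fixed-horizon mean-field limit suffices. The exact threshold also requires $L^p$ estimates with $p$ close to 1.

**Contributions and Roadmap.**

- We prove mean-field relations that hold uniformly in time on every graph of large average degree, and a smoothing estimate at the entropy rate $h(\lambda)$ (§ IV).
- Below the threshold, given a spectral gap, every seeding of small volume treats all well-spread groups alike, up to a polynomially small additive error. Guarantees for fairness-blind algorithms therefore transfer to FAIR-TLRM (§ V-A, § V-B).
- We give a separate bound for $R\le1$, which includes the edge probabilities used in [1] (§ V-C).
- Above the threshold, with a strictly slower truth, the worst-case price of fairness is unbounded for every $\alpha>0$, already with two groups (§ VI).

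## II. Related Work

**Rumor Mitigation and Fairness.** Budak et al. [2] formulated mitigation by a competing campaign, and Simpson et al. [3] introduced the TCIC model with unequal speeds. The guarantees in [1], [3] for the actual objective depend on the data. Fang et al. [4] optimize a trade-off between blocking and demographic parity. For a single cascade, Tsang et al. [5] and Becker et al. [6] show that the price of maximin fairness is unbounded on general graphs. Our negative result holds on expanders, arbitrarily close to the parameters at which the cost vanishes.

**Competing Cascades.** Antunović et al. [7] and Ahlberg et al. [8] determine the shares of competing infections on random graphs. The closest works, [9] and [10], study how supercritical cascades divide a network with finitely many communities. A dense, connected, non-bipartite block model with a fixed number of blocks is on the fair side of our threshold for every $R$. Alimohammadi et al. [11] analyze a single cascade on expanders with a local limit. We treat two cascades of different speeds and assume no random graph model, local limit or regularity. We know of no earlier sharp threshold of this kind.

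**Tools.** The function $h$ is the sharp entropy bound of Gouëzel, Mathéus and Maucourant [12] for symmetric random walks on groups. Lemma 2 uses an $L^p$ analogue of their symmetrization argument. The comparison of growth with entropy parallels Biggins's criterion for branching random walks [13]. We also use Sellke's threshold construction [14], Maurer's contraction inequality [15], and the two-exponential subsolutions of epidemic wave theory [16].

## III. Preliminaries

### A. The TCIC Model

Let $G=(V,E)$ be a connected simple undirected graph with degrees $d(v)$ and average degree $\bar d$. Each directed edge $(u,v)$ is independently live with probability $p_v=\min\{1,R/d(v)\}$. The case $R=1$ is the usual weighted cascade.

Disjoint seed sets $S_F\neq\emptyset$ and $S_T$ adopt the rumor $F$ and the truth $T$ at time 0. A user who adopts $X\in\{F,T\}$ sends a message along each live outgoing edge. Each message has an independent geometric delay on $\{1,2,\dots\}$ with mean $1/m_X$, where $0<m_T\le m_F\le1$.

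A user permanently adopts the first message received, choosing uniformly among simultaneous ones. This is TCIC with proportional tie-breaking and zero activation windows, the default in [1]. We write $\mathcal F$ for the final set of rumor adopters.

For $R>1$ put
$$z(m)=1+m(R-1),\qquad \tau(R,m)=\frac{z(m)\ln z(m)}{mR},\qquad z_X=z(m_X).$$
The function $\tau$ increases with $m$, because $z\ln z/(z-1)$ increases with $z$. Let $\varphi(y)=1-e^{-y}$, and let $\xi$ be the positive solution of $\xi=\varphi(R\xi)$.

### B. Network Parameters

The *volume* measure is $\pi(v)=d(v)/\sum_u d(u)$. All norms and inner products are taken with respect to $\pi$, and $\pi(f)$ is the mean of $f$. The operator $Pf(v)=d(v)^{-1}\sum_{u\sim v}f(u)$ is self-adjoint.

**Definition 1.** *Let $\lambda,\delta,\sigma\in(0,1)$. We call $G$ a $(\lambda,\delta,\sigma)$-network if:*

1. *(cohesion) $\langle f,Pf\rangle\le\lambda\|f\|_2^2$ whenever the support of $f$ has volume at most $\delta$;*
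2. *(gap) all eigenvalues of $P$ other than 1 lie in $[-\sigma,\sigma]$.*

Only $\lambda$ enters the threshold, so large communities may be very weakly linked. The gap condition implies the cohesion condition whenever $\lambda\ge\sigma+\delta$. If the minimum degree is at least $a|V|$, cohesion holds with $\lambda=\delta/a^2$, which can be made arbitrarily small. Note that $h$ is decreasing and $h(\lambda)\to\infty$ as $\lambda\to0$.

### C. Problem Definition

Users have weights $w(v)\ge0$ and are partitioned into groups $C_i$ of positive weight. For a probability measure $\nu$ on $V$, define the *loss* and the *save ratio* by
$$\mathbb L_\nu(S_T)=\mathbb E\,\nu(\mathcal F),\qquad \mathrm{sr}_\nu(S_T)=1-\frac{\mathbb L_\nu(S_T)}{\mathbb L_\nu(\emptyset)}.$$
The ratio lies in $[0,1]$, since every rumor adopter is reachable from $S_F$ along live edges.

Write $\mathrm{sr}_i$ when $\nu$ is the normalized weight of $C_i$, and $\mathrm{sr}$ when it is the normalized weight of $V$. Then $\mathrm{sr}$ is a convex combination of the $\mathrm{sr}_i$.

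**Problem 1** (FAIR-TLRM [1]). *Let $\mathrm{opt}=\max_{|S_T|\le k}\min_i\mathrm{sr}_i(S_T)$. Call $S_T$ $\alpha$-fair if $\min_i\mathrm{sr}_i(S_T)\ge\alpha\cdot\mathrm{opt}$. Maximize $\mathrm{sr}(S_T)$ over $\alpha$-fair sets of size at most $k$.*

**Definition 2.** *A probability measure $\nu$ is $K$-spread if $\nu\le K\pi$. A group is $K$-spread if its normalized weight is.*

Some such condition is needed, since a tiny group can be saved by seeding it directly. The condition places no restriction on how a group is connected.

## IV. Problem Characteristics

In this section and § V-A, $R>1$. The positive constants $C,c$ may change between occurrences and depend only on $R,m_F,m_T,\lambda,\delta,\sigma$.

**Mean-Field Relations.** Let $A^X_t$ be the indicator of the users who have adopted $X$ by time $t$. Set $W^X_0=0$ and
$$W^X_{t+1}=(1-m_X)W^X_t+m_XA^X_t,\qquad H^X_t=RPW^X_t,\qquad J^X_t=H^X_{t+1}-H^X_t.\tag{1}$$
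If $u$ adopted $X$ at time $s\le t$, then $W^X_t(u)$ is the probability that a delay is at most $t-s$. Thus $W_t^X\le A_t^X$, and both increase to $A^X_\infty$.

A symbol without a superscript denotes the sum over both campaigns. Put $U=1-A_0$ and $D_t=\int_0^1e^{-H_t-uJ_t}\,du$. If $Y$ is the campaign other than $X$ and $i<t$, then
$$e^{-H^Y_t}\big(e^{-H^X_i}-e^{-H^X_{i+1}}\big)\le J^X_iD_i\le J^X_i.\tag{2}$$

**Lemma 1.** *Fix $\rho:V\to[-1,1]$ and put $[f]=\|Pf\|_1+|\langle\rho,f\rangle|$. On every graph and for all seed sets, the random variable*
$$\mathcal E=\sup_{t\ge0}\Big\{\big[1-A_t-Ue^{-H_t}\big]+\sum_X\big[A^X_{t+1}-A^X_t-UJ^X_tD_t\big]\Big\}$$
*satisfies $\mathbb E\,\mathcal E\le C\bar d^{-1/4}$, where $C$ depends only on $R$.*

The proof is in Appendix A.

**Smoothing.** Fix $m\in\{m_F,m_T\}$, write $z=z(m)$, and let $Q=((1-m)I+mRP)/z$. The linearized cascade evolves by $zQ$. On mean-zero functions, $Q$ has $L^2$ norm at most $\sigma_m=(1-m+mR\sigma)/z<1$.

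**Lemma 2.** *Suppose $h(\lambda)>\tau(R,m)$. There are constants $p\in(1,2)$, $0<\zeta<z^{-(1-1/p)}$ and $\sigma'<1$ such that, on every $(\lambda,\delta,\sigma)$-network and for all $f\ge0$,*
$$\|Q^tf\|_p\le C\big(\zeta^t\|f\|_p+\|f\|_1\big),\qquad \|Q^tf-\pi(f)\|_p\le2\sigma'^{\,t}\|f\|_p.$$

*Proof.* For any $p\in(1,2)$, the second bound follows by Riesz–Thorin interpolation between $L^1$ and $L^2$. We prove the first.

For $g\ge0$, the function $g_1=(g-\|g\|_1/\delta)_+$ has support of volume at most $\delta$. Hence
$$\langle g,Pg\rangle=\langle g_1,Pg_1\rangle+\langle g-g_1,P(g+g_1)\rangle\le\lambda\|g\|_2^2+\tfrac2\delta\|g\|_1^2.\tag{3}$$

Put $\theta=2/p-1$ and define $\Phi(\cosh y)=\cosh\theta y$. The derivative $\Phi'=\theta\sinh\theta y/\sinh y$ decreases in $y>0$, so $\Phi$ is concave. Let $a_0+a_1x$ be its tangent at $x=1/\lambda=\cosh y_0$. Both coefficients are nonnegative, since $\theta\tanh\theta y_0\le\tanh y_0$.

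Let $f>0$ and $g=f^{p/2}$. On an edge $uv$ with $g(u)/g(v)=e^y$,
$$\frac{f(u)^{p-1}f(v)+f(v)^{p-1}f(u)}2=g(u)g(v)\cosh\theta y\le a_0\,g(u)g(v)+a_1\frac{g(u)^2+g(v)^2}2.$$
Average over edges, apply (3), and use $\|g\|_1^2\le\|f\|_1^p\le\|f\|_1\|f\|_p^{p-1}$. Since $a_0\lambda+a_1=\cosh\theta y_0/\cosh y_0$, we obtain, for all $f\ge0$ by continuity,
$$\langle f^{p-1},Qf\rangle\le\zeta_0\|f\|_p^p+C\|f\|_1\|f\|_p^{p-1},\qquad \zeta_0=1-\frac{mR}z\Big(1-\frac{\cosh\theta y_0}{\cosh y_0}\Big).$$

We have $\theta=1-2(1-1/p)$ and $2y_0\tanh y_0=h(\lambda)$. So, as $p\downarrow1$,
$$\zeta_0=1-(1-1/p)\frac{mR}{z}h(\lambda)+O((p-1)^2).$$
By hypothesis, we can fix $p$ and $\zeta$ with $\zeta_0<\zeta<z^{-(1-1/p)}$.

The function $u=\sum_{i=0}^t\zeta^{-i}Q^if$ satisfies $u\le f+\zeta^{-1}Qu$. Pairing this with $u^{p-1}$ gives
$$(1-\zeta_0/\zeta)\|u\|_p\le\|f\|_p+C\|u\|_1\le\|f\|_p+C\zeta^{-t}\|f\|_1.$$
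Finally, $Q^tf\le\zeta^tu$. □

**Growth.** Let $\mathcal N_m(f)=(1-m)f+mRP\varphi(f)$. The next lemma says that local saturation costs a cascade only a constant factor. Hence a cascade that is still small must have been exponentially smaller in the past.

**Lemma 3.** *Under the hypotheses of Lemma 2, every sufficiently small constant $c_0>0$ has the following property. Let $f_t:V\to[0,R]$ satisfy $\|f_t\|_1<c_0$ for $t_0\le t\le t_1$. Suppose that*
$$\big\|\big((1-\beta_t)\mathcal N_m(f_t)-f_{t+1}\big)_+\big\|_1\le c_0(2z)^{t_0-t_1}\qquad(t_0\le t<t_1),$$
*where $\beta_t\ge0$ and $\sum\beta_t\le1/4$. Then $\|f_t\|_1\le z^{t-t_1}$ throughout.*

*Proof.* Suppose $\mu=\|f_t\|_1>z^{t-t_1}$. Choose $n\le t_1-t$ with $1\le z^n\mu\le z$. For a small constant $\gamma$, set $g_0=\gamma f_t$ and $g_{i+1}=(1-\beta_{t+i})\mathcal N_m(g_i)$.

Since $g_i\le z^iQ^ig_0$, Lemma 2 gives $\|g_i\|_p^p\le C\gamma^pz^{ip}(\zeta^{ip}\mu+\mu^p)$. Since $\varphi(y)\ge y-y^p$, we also have
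$$\|g_{i+1}\|_1\ge z\|g_i\|_1-\beta_{t+i}z^{i+1}\gamma\mu-R\|g_i\|_p^p.$$
Therefore
$$z^{-n}\|g_n\|_1\ge\gamma\mu\Big(\frac34-C\gamma^{p-1}\sum_{i<n}\big((\zeta^pz^{p-1})^i+(z^i\mu)^{p-1}\big)\Big).$$
The sum is bounded by a constant. Fixing $\gamma$ small enough gives $\|g_n\|_1\ge\gamma/2$.

On the other hand, $\|(\mathcal N_mg-\mathcal N_mf)_+\|_1\le z\|(g-f)_+\|_1$. Thus $\|(g_n-f_{t+n})_+\|_1\le c_0$, and $\|g_n\|_1<2c_0$. This is a contradiction when $c_0\le\gamma/4$. □

## V. Fairness Below the Threshold

### A. Every Small Seeding Is Nearly Fair

**Theorem 1.** *Let $R>1$, $m_T\le m_F$ and $h(\lambda)>\tau(R,m_F)$. On every $(\lambda,\delta,\sigma)$-network, for all seed sets and every $K$-spread $\nu$,*
$$\mathbb E\,\big|\nu(\mathcal F)-\pi(\mathcal F)\big|\le CK\Big(\pi(S_F\cup S_T)+\frac1{\bar d}\Big)^c.$$

The absolute value is inside the expectation. Groups are therefore treated alike in a typical run, even when the size of the outbreak is random.

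*Proof.* Lemmas 2 and 3 apply to both campaigns, because $\tau$ increases with $m$. Fix a common $c_0$. Apply Lemma 1 with $\rho=(\nu/\pi-1)/K$, which has mean zero. Fix a realization and let $\epsilon=\mathcal E+\pi(S_F\cup S_T)$. We show that
$$|\langle\rho,A^F_\infty\rangle|\le C\epsilon^c$$
for some $c\le1$. Jensen's inequality then proves the theorem. We may assume that $\epsilon$ is smaller than any required constant.

*Conventions.* Put $\Lambda=\ln(1/\epsilon)$. A quantity is *negligible* if it is at most $C\epsilon^c$. Write $f\preceq g$ if $\|(f-g)_+\|_1$ is negligible, and $f\approx g$ if both $f\preceq g$ and $g\preceq f$. For bounded functions, negligible in $L^1$ implies negligible in $L^2$.

A statement holds *near the origin* if it holds uniformly for $|t|\le c\Lambda$, for some constant $c>0$. A negligible error stays negligible when multiplied by $C^n$, provided $n$ is a small enough multiple of $\Lambda$. We shrink such time windows finitely many times.

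Extend $A^X,W^X,H^X$ by zero to negative times. By Lemma 1, for all integers $t$,
$$[A_t-\varphi(H_t)]\le C\epsilon,\qquad [A^X_{t+1}-A^X_t-J^X_tD_t]\le C\epsilon.\tag{4}$$
By (1), $J_t\ge m_T(RPA_t-H_t)$. In particular, $\|H_{t+1}\|_1\ge m_TR\|A_t\|_1$. Combining (1) and (4) gives
$$H_{t+1}\succeq\mathcal N_{m_T}(H_t),\qquad J^X_{t+1}\approx(1-m_X)J^X_t+m_XRP(J^X_tD_t).\tag{5}$$

*Step 1: choice of origin.* Suppose $\|H_t\|_1<c_0$ for all $t$. Apply Lemma 3 on windows of length $\lfloor c\Lambda\rfloor$. Every $\|H_t\|_1$ is then negligible. So is $\|A_\infty\|_1=\|H_\infty\|_1/R$, and we are done.

Otherwise, shift time so that 0 is the first time with $\|H_t\|_1\ge c_0$. Lemma 3 and $H_t\le R$ give $\|H_t\|_1\le Cz_T^t$ near the origin. Thus $H_{-n}$ and $A_{-n}$ are negligible when $n$ is a small multiple of $\Lambda$. Sum the second relation in (4) from time $-n$ and use (2). Near the origin,
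$$P\big(e^{-H^Y_t}\varphi(H^X_t)\big)\preceq PA^X_t\preceq PH^X_t.\tag{6}$$

*Step 2: from mean bounds to pointwise bounds.* We claim that if $\|H^X_t\|_1\le Cz_X^t$ near the origin, then
$$H^X_t\preceq Cz_X^t\quad\text{near the origin.}\tag{7}$$

Use the notation of Lemma 2 with $m=m_X$. By (1) and (6), $H^X_{t+1}\preceq zQH^X_t$. Hence
$$H^X_t\preceq(zQ)^{n+n'}H^X_{t-n-n'}$$
when $n,n',|t|$ are at most small multiples of $\Lambda$. The right side has mean at most $Cz^t$. We also have $\|H^X_i\|_p\le Cz^{i/p}$ near the origin.

Apply the first bound of Lemma 2 for $n$ steps and the second for $n'$ steps. The $L^p$ distance of the right side from its mean is at most
$$Cz^{|t|}\big((\zeta z^{1-1/p})^nz^{n'}+\sigma'^{\,n'}\big).$$
Choose $n$, then $n'$, then the bound on $|t|$, as successively smaller multiples of $\Lambda$. This distance becomes negligible, which proves the claim.

*Step 3: both campaigns satisfy (7).* For the truth, this follows from Steps 1 and 2. Inserting that bound in (6) gives
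$$H^F_{t+1}\succeq(1-Cz_T^t)\,\mathcal N_{m_F}(H^F_t)$$
for negative $t$ near the origin. Choose a constant $t_1<0$ with $\sum_{t<t_1}Cz_T^t\le1/4$. Lemma 3 gives $\|H^F_t\|_1\le Cz_F^t$ near the origin, so Step 2 applies to the rumor too. In particular, $J^X_t\preceq Cz_X^t$ for both campaigns.

*Step 4: both campaigns are spatially uniform.* Write $\operatorname{sd}(f)=\|f-\pi(f)\|_2$. Choose $n$ to be a multiple of $\Lambda$ so small that the $L^2$ errors in (5) and (7) remain negligible after multiplication by $z_F^n$. For $-n\le t\le0$, define
$$u_t=\sum_Xz_X^{-t}\operatorname{sd}(J^X_t),\qquad Z_t=\sum_{i=-n}^tz_T^iu_i.$$
Step 3 gives $u_{-n}\le C$. Below, $\epsilon'$ denotes a negligible quantity.

For $i\le0$ we have $z_F^i\le z_T^i$. Since $H_{-n}$ is negligible, both $\operatorname{sd}(H_t)$ and $\operatorname{sd}(H_{t+1})$ are at most $Z_t+\epsilon'$. As $D_t$ is a Lipschitz function of $(H_t,H_{t+1})$, we get $\operatorname{sd}(D_t)\le CZ_t+\epsilon'$.

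In (5), write
$$J^X_tD_t=\pi(D_t)J^X_t+J^X_t(D_t-\pi(D_t)).$$
Use $0\le\pi(D_t)\le1$ and the spectral gap on the first term, and Step 3 on the second. With $\sigma_*=\max_X\sigma_{m_X}<1$, this gives
$$u_{t+1}\le\sigma_*u_t+CZ_t+\epsilon'.$$
Since $Z_t$ is nondecreasing, iteration gives $u_{t+1}\le C(\sigma_*^{t+n}+Z_t+\epsilon')$. Consequently
$$Z_{t+1}\le(1+Cz_T^t)Z_t+Cz_T^t(\sigma_*^{t+n}+\epsilon').$$
The product $\prod_{t<0}(1+Cz_T^t)$ converges, so
$$Z_0\le C(n+1)\max\{\sigma_*,1/z_T\}^n+C\epsilon'.$$
This is negligible. Hence so are $\operatorname{sd}(H_t)$ and $\operatorname{sd}(J^X_t)$ for $-n\le t\le0$.

The update of $(H_t,J^F_t,J^T_t)$ given by (5) and $H_{t+1}=H_t+J_t$ is Lipschitz in $L^2$ and preserves constant functions. The same conclusion therefore holds for positive $t$ near the origin. Since $\rho$ has mean zero, (4) shows that $\langle\rho,A^F_{t+1}-A^F_t\rangle$ is negligible near the origin.

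*Step 5: little happens outside the window.* Put $x_t=\pi(H_t)/R\le\pi(A_t)$. Then $x_0\ge c_0/R$. By (5) and Step 4, near the origin,
$$x_{t+1}\ge(1-m_T)x_t+m_T\varphi(Rx_t)-\epsilon'.$$
Without the error term, this increasing concave iteration converges geometrically to $\xi$. So $\pi(A_n)\ge\xi-\epsilon'$ when $n$ is a small enough multiple of $\Lambda$.

On the other hand, let $t\to\infty$ in (4) and apply Jensen's inequality. We get $\pi(A_\infty)\le\varphi(R\pi(A_\infty))+C\epsilon$, and hence $\pi(A_\infty)\le\xi+C\epsilon$.

Thus adoptions after time $n$ have negligible volume, as do those before time $-n$. Summing the conclusion of Step 4 between these times completes the proof. □

### B. Consequences for FAIR-TLRM

**Corollary 1.** *Assume the hypotheses of Theorem 1. Suppose that every group is $K$-spread, and that $\pi(S_F\cup S_T)\le s$ whenever $|S_T|\le k$. Put*
$$\Delta=CK(s+1/\bar d)^c/\mathbb L_\pi(\emptyset),\qquad \mathrm{sr}^*=\max_{|S_T|\le k}\mathrm{sr}(S_T).$$
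*The following hold for seed sets of size at most $k$.*

1. *Every $S_T$ satisfies $|\mathrm{sr}_i(S_T)-\mathrm{sr}(S_T)|\le\Delta$ for every group.*
2. *For every $\alpha\in[0,1]$, the optimum of FAIR-TLRM is at least $\mathrm{sr}^*-\Delta$.*
3. *If $\mathrm{sr}(S_T)\ge\beta\,\mathrm{sr}^*$ with $\beta\in[0,1]$, then $\min_i\mathrm{sr}_i(S_T)\ge\beta\,\mathrm{opt}-\Delta$.*

*Proof.* Since $\mathbb L_\nu(S_T)\le\mathbb L_\nu(\emptyset)$,
$$|\mathrm{sr}_\nu(S_T)-\mathrm{sr}_\pi(S_T)|\le\frac{|\mathbb L_\nu(S_T)-\mathbb L_\pi(S_T)|+|\mathbb L_\nu(\emptyset)-\mathbb L_\pi(\emptyset)|}{\mathbb L_\pi(\emptyset)}.\tag{8}$$
Theorem 1 bounds this by $\Delta/2$ for each group. Claim 1 follows because $\mathrm{sr}$ is a convex combination of the group ratios. Hence $\mathrm{sr}^*-\Delta\le\mathrm{opt}\le\mathrm{sr}^*$. A maximin optimal set gives Claim 2, and Claim 3 follows from Claim 1. □

In this regime an algorithm needs no group labels. If the uniform measure is also $K$-spread, (8) shows that the save ratios for engagement and for head count agree within $\Delta$.

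### C. The Case $R\le1$

Here no condition on degrees, cohesion or the truth budget is needed.

**Theorem 2.** *Let $R\le1$, let $G$ satisfy the gap condition with parameter $\sigma$, and put $s=\pi(S_F)$. For every $S_T$ and every $K$-spread $\nu$,*
$$|\mathbb L_\nu(S_T)-\mathbb L_\pi(S_T)|\le Ks\Big(2+\frac{\ln(1/s)}{1-\sigma}\Big).$$

*Proof.* Let $f(v)=\Pr[v\in\mathcal F]$. Whether $u$ adopts the rumor is independent of the liveness of its outgoing edges. A union bound therefore gives $f\le Pf+\mathbf 1_{S_F}$.

Since $f-Pf$ has mean zero, its positive and negative parts both have norm at most $s$ in $L^1$. Each measure $\nu P^i$ is $K$-spread, so telescoping gives $|\nu(f)-\nu(P^tf)|\le Kst$. Also $|\nu(P^tf)-\pi(f)|\le K\sigma^t$. Take $t=\lceil\ln(1/s)/(1-\sigma)\rceil$. □

By (8), the save ratios nearly agree once the rumor's amplification $\mathbb L_\pi(\emptyset)/s$ is much larger than $K(2+\ln(1/s)/(1-\sigma))$.

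## VI. Trade-Off Above the Threshold

**Theorem 3.** *Let $R>1$, $m_T<m_F$ and $h(\lambda)<\tau(R,m_F)$. For all $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$ there is a $K$ with the following property. For every $s>0$, there is an instance with two $K$-spread groups such that:*

1. *all nontrivial eigenvalues of $P$ lie in $[-\lambda,\lambda]$, and $\bar d\ge1/s$;*
2. *$\pi(S_F\cup S_T)\le s$ for every $S_T$ within the budget;*
3. *some $S_T$ within the budget has $\mathrm{sr}(S_T)\ge1-\varepsilon$;*
4. *every $\alpha$-fair $S_T$ within the budget has $\mathrm{sr}(S_T)\le\varepsilon$.*

Applying the theorem with a slightly smaller $\lambda$ gives $(\lambda,\delta,\lambda)$-networks with $\delta$ fixed. So the threshold in Theorem 1 is sharp.

The network consists of two branches of successively smaller communities. A rumor enters each branch through a gate, and the budget can close only one gate. In this section and Appendix B, constants depend only on $R,m_F,m_T,\lambda$.

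### A. Construction

**Exponents.** Choose $b>1$ such that $\lambda_0=2\sqrt b/(b+1)$ satisfies $\lambda_0<\lambda$ and
$$h(\lambda_0)=\frac{b-1}{b+1}\ln b<\tau(R,m_F).$$
Define
$$\kappa(r)=\frac{r+b/r}{b+1},\qquad \omega_X(r)=1-m_X+m_XR\kappa(r).$$
At $r=b$ we have $\omega_F=z_F$ and
$$\frac{d\ln\omega_F}{d\ln r}=\frac{m_FR}{z_F}\cdot\frac{b-1}{b+1}<\frac{\ln z_F}{\ln b}.$$
Thus $\ln\omega_F(r)/\ln r$ is strictly decreasing near $b$. Fix $r>b$ and $\theta\in(0,1)$ such that, with $\omega=\omega_F(r)$,
$$\omega':=\omega_F(r^{1+\theta})<\omega^{1+\theta}.\tag{9}$$
Note that $\kappa(r)>1$, $z_F<\omega$ and $\omega_T(r)<\omega$.

**Levels.** Let $\Pi_0$ be the following chain on $\{-L,\dots,L\}$. From $x\ne0$ it moves toward 0 with probability $b/(b+1)$ and outward otherwise. At $\pm L$, the outward move is replaced by staying. At 0, it stays with probability $b/(b+1)$ and otherwise moves to a uniform neighbor. The chain is reversible, with stationary law $\pi_0(x)=\Theta(b^{-|x|})$.

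Its nontrivial eigenvalues have modulus at most $\lambda_0$. Indeed, on the successive differences of even functions, it acts by a tridiagonal matrix whose symmetrization has zero diagonal and off-diagonal entries $\lambda_0/2$. On odd functions the same holds, except for a last diagonal entry $1/(b+1)\le\lambda_0/2$. All row sums are at most $\lambda_0$.

**Hub, gates and sources.** Parameters $\beta\in(0,1]$ and $j$ will be chosen before $L$. Put
$$t^*=\min\{t:\omega^t\ge r^{L-j}\},\qquad \mu=\beta z_T^{-t^*}.$$
Add a hub, two gates $g_\pm$ and two sources $s_\pm$. For a small constant $\gamma$, define symmetric weights
$$a(x,x')=\pi_0(x)\Pi_0(x,x'),\qquad a(x,\mathrm{hub})=\mu\pi_0(x),$$
$$a(\pm x,g_\pm)=\gamma r^{x-L}\pi_0(x)\quad(1\le x\le L),\qquad a(g_\pm,s_\pm)=\gamma\sum_{x=1}^La(\pm x,g_\pm).$$
All other weights are zero. Let $\Pi$ be the random walk with these weights.

Compare the symmetrized matrix of $\Pi$ with that of $\Pi_0$, padded with zeros. The block on the levels changes by $O(\gamma+\mu)$ in norm. By Cauchy–Schwarz, the new blocks have norm $O(\sqrt{\gamma+\mu})$. For small $\gamma$ and large $L$, the nontrivial eigenvalues of $\Pi$ therefore have modulus less than $\lambda$. The five new states have stationary mass $O(\mu+b^{-L})$.

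**The graph.** Replace each state $i$ by a class of $n_i$ users. The hub and each source have $N$ users, each gate has $3N$, and each level has $MN$. Join users of classes $i,i'$ independently with probability $a(i,i')N^2/(n_in_{i'})$. Let $S_F$ consist of both sources, and let $k=4N$.

Let $N\to\infty$ with all else fixed. With high probability, degrees are uniformly within a factor $1+o(1)$ of their means, which are of order $N$. The adjacency matrix is within $o(N)$ of its mean in operator norm. Fix graphs with these properties. Then $P$ is within $o(1)$, in $L^2$ operator norm, of averaging over classes and applying $\Pi$.

Any $4N$ users from the levels have volume $O(1/M)$. So Claims 1 and 2 of Theorem 3 hold when $L$, then $M$, then $N$ are large.

### B. Analysis

Apply Lemma 1 with $\rho$ equal to each class indicator. Its errors tend to zero in probability, uniformly over $S_T$. A *limit solution* is a subsequential limit of the class averages, at all times $t\le\infty$, along seed sets and realizations whose errors tend to zero, as $N\to\infty$ and then $M\to\infty$.

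We keep the symbols $A,W,H,U$ for these limits. They satisfy (1) with $\Pi$ in place of $P$, and $U=1$ on the levels. By Lemma 1 and (2), for finite $t$,
$$Ue^{-H^Y_t}\varphi(H^X_t)\le A^X_t-A^X_0\le H^X_t.\tag{10}$$
On the levels we also have $A_\infty=\varphi(R\Pi A_\infty)$.

**Lemma 4.** *For every $\varepsilon'>0$ there are $\beta$ and $j$ such that, for all large $L$, every limit solution satisfies the following at $x\in\{j,j+1\}$.*

*(a) $A^F_\infty(x)+A^T_\infty(x)\le\xi+\varepsilon'$.*

*(b) If at least a third of $g_+$ is unseeded, then $A^F_\infty(x)\ge\xi-\varepsilon'$.*

*(c) If the hub and $g_+$ consist of truth seeds, then $A^T_\infty(x)\ge\xi-\varepsilon'$.*

*The same holds for $-x$ and $g_-$.*

The proof is in Appendix B. By compactness, these bounds hold for the expected class averages of the finite process, with error $2\varepsilon'$, uniformly over $S_T$, once $M$ and then $N$ are large.

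*Proof of Theorem 3.* Spread weight $1-\varepsilon/2$ uniformly over level $j$, and weight $\varepsilon/4$ over each of the levels $-j$ and $-j-1$. Other users have weight zero. Let $C_2$ be level $-j-1$, and let $C_1$ contain everyone else. Both groups are $K$-spread with $K=O(b^j)$, independently of $L,M,N$. Take $\varepsilon'$ to be a small constant multiple of $\alpha\varepsilon$.

By (a) and (b), each of these three levels has exposure $\xi+O(\varepsilon')$ without intervention. Its save ratio is $O(\varepsilon')$ if a third of its gate is unseeded. By (a) and (c), its save ratio is $1-O(\varepsilon')$ if the hub and its gate are fully seeded.

Seeding the hub and $g_+$ gives $\mathrm{sr}\ge1-\varepsilon$, which is Claim 3.

Seeding the hub and $g_-$ gives both groups a ratio of at least $\varepsilon/8$, so $\mathrm{opt}\ge\varepsilon/8$. An $\alpha$-fair set must therefore give $C_2$ a ratio of at least $\alpha\varepsilon/8$. This forces more than $2N$ seeds into $g_-$. At least a third of $g_+$ is then unseeded, so $\mathrm{sr}\le\varepsilon/2+O(\varepsilon')\le\varepsilon$. □

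## VII. Conclusion

For supercritical scaled weighted cascades on undirected networks with large average degree and a spectral gap, the curve $h(\lambda)=\tau(R,m_F)$ separates two regimes. On one side, every seeding of small volume is nearly fair to all well-spread groups. On the other, with a strictly slower truth, any fixed fairness requirement can cost almost the entire reward. Slowing the rumor enlarges the first regime, in qualitative agreement with [1].

These results are asymptotic, and we have not optimized their constants. The boundary case, directed networks, general edge probabilities and positive activation windows remain open.

## Appendix

### A. Detailed Proof of Lemma 1

Put $\eta=1/\bar d$, which we may assume is small. We have $\sum_v\pi(v)/d(v)=\eta$. Since $G$ is simple, $\sum_v\pi(v)^2\le\max_v\pi(v)\le\eta$. Call $v$ *heavy* if $d(v)\ge\eta^{-1/2}$. The other users have volume at most $\sqrt\eta$.

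**One step.** Condition on all adoptions up to time $t$. The edges into inactive users remain independent. A message from $u$ reaches an inactive neighbor $v$ at time $t+1$ with probability
$$q_{uv}=\frac{p_v(W_{t+1}(u)-W_t(u))}{1-p_vW_t(u)}.$$
For heavy $v$, these probabilities sum to $J^X_t(v)+O(\sqrt\eta)$ over the adopters of $X$. Their squares sum to $O(\sqrt\eta)$.

Couple each Bernoulli variable with a Poisson variable of the same mean, which fails with probability at most $q_{uv}^2$. It follows that $v$ adopts $X$ with probability
$$J^X_t\,\Gamma(J_t)+O(\sqrt\eta),\qquad \Gamma(y)=\int_0^1e^{-uy}\,du.$$

Let $B_t$ be $A^X_{t+1}-A^X_t$ minus its conditional mean. Its coordinates are conditionally independent. Each user adopts at most once, so $\sum_t\mathbb EB_t(v)^2\le1$. Hence
$$\sum_t\mathbb E\big(\|PB_t\|_2^2+\langle\rho,B_t\rangle^2\big)\le2\eta.$$
Consequently
$$\mathbb E\sup_t\big[A^X_{t+1}-A^X_t-(1-A_t)J^X_t\Gamma(J_t)\big]\le C\sqrt\eta.\tag{11}$$
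It remains to replace $1-A_t$ by $Ue^{-H_t}$.

**Thresholds.** Following [14], give each user an independent unit exponential variable $\Theta_v$. Let an unseeded $v$ adopt as soon as
$$\widetilde H_t(v)=-\sum_{u\sim v}\ln(1-p_vW_t(u))$$
reaches $\Theta_v$. Draw its campaign from the conditional law determined by the $q_{uv}$. By memorylessness, this generates the same process. We have $1-A_t=U\mathbf 1\{\Theta>\widetilde H_t\}$, and $\widetilde H_t=H_t+O(\sqrt\eta)$ on heavy users.

**A uniform estimate.** Maurer's inequality [15] states the following. Suppose real functions $\psi_v$ and vector functions $\phi_v$ on a countable set satisfy $|\psi_v(g)-\psi_v(g')|\le|\phi_v(g)-\phi_v(g')|$ in the Euclidean norm. Then, for independent uniform signs,
$$\mathbb E\sup_g\sum_v\varepsilon_v\psi_v(g)\le\sqrt2\,\mathbb E\sup_g\sum_{v,i}\varepsilon_{v,i}\,\phi_v(g)_i.$$

Put $\vartheta=\eta^{1/4}$. Let $\Psi_v(\Theta_v,y)$ be bounded by $C$ and $(C/\vartheta)$-Lipschitz in $y\in[-1,1]^4$. For deterministic $g:V\to[-1,1]^4$, set
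$$Z(g)=\sum_v\pi(v)\big(\Psi_v(\Theta_v,Pg(v))-\mathbb E\Psi_v(\Theta_v,Pg(v))\big).$$
Symmetrize and apply Maurer's inequality, on a countable dense set, with $\phi_v(g)=(C/\vartheta)\pi(v)Pg(v)$. For either sign,
$$\mathbb E\sup_g\pm Z(g)\le\frac C\vartheta\,\mathbb E\sup_{|f|\le1}\langle\varepsilon,Pf\rangle=\frac C\vartheta\,\mathbb E\|P\varepsilon\|_1\le\frac{C\sqrt\eta}\vartheta.$$
Since $\mathbb EZ(0)=0$ and $\mathbb E|Z(0)|\le C\sqrt\eta$, we obtain
$$\mathbb E\sup_g|Z(g)|\le C\vartheta.\tag{12}$$

**Conclusion.** Let $\chi(y)=\min\{1,y_+/\vartheta\}$. Let $\bar\chi$ be the piecewise linear function equal to 1 on $[-\vartheta,\vartheta]$ and to 0 outside $[-2\vartheta,2\vartheta]$. On heavy users,
$$\big|\mathbf 1\{\Theta>\widetilde H_t\}-\chi(\Theta-H_t)\big|\le\bar\chi(\Theta-H_t).$$
For fixed $y\ge0$, we have $\mathbb E\chi(\Theta-y)=e^{-y}+O(\vartheta)$ and $\mathbb E\bar\chi(\Theta-y)=O(\vartheta)$.

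Apply (12) to $\bar\chi(\Theta_v-Ry_1)$ and to the functions
$$U(v)\,\chi(\Theta_v-Ry_1)\,M_1M_2,\qquad M_1\in\{1,\ Ry_2\Gamma(Ry_3)\},\quad M_2\in\{y_4,\ \rho(v)\}.$$
Since (12) is uniform in $g$, we may substitute the random function
$$g=(W_t,\ W^X_{t+1}-W^X_t,\ W_{t+1}-W_t,\ f)$$
for any $t$ and any $|f|\le1$. Use $\|Pu\|_1=\sup_{|f|\le1}\langle Pf,u\rangle$. We obtain
$$\mathbb E\sup_t\big[(1-A_t-Ue^{-H_t})M_1\big]\le C\vartheta$$
for both $M_1=1$ and $M_1=J^X_t\Gamma(J_t)$. Since $D_t=e^{-H_t}\Gamma(J_t)$, this and (11) prove the lemma. □

### B. Detailed Proof of Lemma 4

Parameters are chosen in the order $\beta$, $j$, $L$. The constants $C,c$ are independent of all three, and $o(1)$ refers to $L\to\infty$. Write $x_\pm=\max\{\pm x,0\}$.

**Upper bound.** By (10), on the levels,
$$W^X_{t+1}\le(1-m_X)W^X_t+m_XR\Pi_0W^X_t+R\mu+Rr^{|x|-L}.$$
The last two terms bound the inputs from the hub and the adjacent gate.

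The functions $\psi_\pm(x)=r^{x_\pm}+r/(\kappa(r)-1)$ satisfy $\Pi_0\psi_\pm\le\kappa(r)\psi_\pm$. Summing geometric series gives
$$H^X_t(x)\le C\mu z_X^t+C\omega_X(r)^tr^{x_+-L}+C\omega_X(r)^tr^{x_--L}.\tag{13}$$
The three terms come from the hub, $g_+$ and $g_-$. A term is absent if its class never carries $X$.

**Lower bound.** By (10) and the concavity of $\varphi$, on the levels,
$$W^X_{t+1}\ge e^{-q_t}\big((1-m_X)W^X_t+m_X\varphi(R\Pi_0W^X_t)\big),\tag{14}$$
where $q_t(x)=H^Y_t(x)+\mu+r^{|x|-L}$.

Iterates of $u\mapsto(1-m_X)u+m_X\varphi(Ru)$ converge to $\xi$ from any positive value. By continuity, (14) yields the following principle.

*Saturation.* For each $c_1>0$ there are $n\ge1$ and $q_*>0$ with this property. If $W^X_t\ge c_1$ on the levels within distance $n$ of $x$, and $q\le q_*$ on these levels during the next $n$ steps, then $A^X_\infty(x)\ge W^X_{t+n}(x)\ge\xi-\varepsilon'$.

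**Proof of (a).** On any fixed window of levels, $A_\infty\le\varphi(R\Pi_0A_\infty)+o(1)$. Start from $A_\infty\le1$ and iterate a large fixed number of times.

**Proof of (b).** Take $X=F$. By (13), for $x\ge0$,
$$q_t(x)\le C\mu z_T^t+C\omega_T(r)^tr^{x-L}.\tag{15}$$
Since $H\le R$ and $U(g_+)\ge1/3$, (10) gives $A^F_1(g_+)\ge c$. Applying it again gives $W^F_3(x)\ge cr^{x-L}$ for $1\le x\le L$.

For $0\le x\le L$ and a large constant $B\ge1$, put
$$y_t(x)=\omega^tr^{x-L},\qquad \ell_t(x)=y_t(x)-By_t(x)^{1+\theta}-y_t(0).$$
We claim that $W^F_t\ge a_t\ell_t$ for $t\ge3$, where $a_3\in(0,1]$ is a small constant and $a_{t+1}=a_t\exp(-C\mu z_T^t)$. The case $t=3$ was just shown.

For the induction step, we need only consider $x$ with $\ell_{t+1}(x)>0$. Then $1\le x<L$ and $y:=y_t(x)<1$. In (14), replace $W^F_t$ by the smaller function $a_t(\ell_t)_+$, which is at most $a_ty_t$. Use $\varphi(u)\ge u-u^2$ and $q_t\le C\mu z_T^t+Cy$.

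The two nonlinear losses total at most $Ca_ty^2\le Ca_ty^{1+\theta}$, with $C$ independent of $B$. In the linear part, use $(\ell_t)_+\ge\ell_t$. This gives
$$W^F_{t+1}(x)\ge a_{t+1}\big(\omega y-(B\omega'+C)y^{1+\theta}-z_Fy_t(0)\big).$$
By (9) and $z_F<\omega$, the right side is at least $a_{t+1}\ell_{t+1}(x)$ when $B$ is large. The claim follows.

Put $y_*=(2B)^{-1/\theta}$. Suppose $r^x\ge4$ and $y_t(x)\in(y_*/\omega,y_*]$. Then $\ell_t(x)\ge y_*/(4\omega)$. If also $a_t\ge a_3/2$, then
$$W^F_t(x)\ge c_1:=a_3y_*/(8\omega),$$
and this persists because $W^F_t$ increases with $t$.

Take $n,q_*$ from the saturation principle for this $c_1$, and let $j$ be large. For each level with $|x-j|\le n+1$, the time at which $y_t(x)\in(y_*/\omega,y_*]$ is within $Cn$ of $t^*$.

Choose $\beta$ so small that, up to time $t^*+(C+1)n$, we have $a_t\ge a_3/2$ and the first term of (15) is at most $q_*/2$. On these levels and up to this time, the second term is at most $C^n(\omega_T(r)/\omega)^{t^*}=o(1)$. Saturation proves (b).

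**Proof of (c).** Take $X=T$. The hub and $g_+$ carry no rumor, so (13) gives
$$q_t(x)\le\mu+r^{|x|-L}+C\omega^tr^{x_--L}.\tag{16}$$
The seeded hub gives $W^T_2\ge c\mu$ on every level, with $c\le1$.

Let $Q_0=((1-m_T)I+m_TR\Pi_0)/z_T$. Define $v_2=c\mu$ and
$$v_{t+1}=e^{-q_t-R\mu z_T^t}\,z_TQ_0v_t.$$
Then $v_t\le\mu z_T^t$. By (14) and $\varphi(u)\ge ue^{-u}$, we have $W^T_t\ge v_t$.

Let $(Y_i)$ be the chain $Q_0$ started at $x$. Unrolling the recursion and using $\mu z_T^{t^*}=\beta\le1$ gives
$$W^T_{t^*}(x)\ge c\beta\Big(1-\sum_{i<t^*}\mathbb E\min\{1,q_{t^*-1-i}(Y_i)\}\Big).\tag{17}$$

Put $\vartheta=\ln b/\ln r\in(0,1)$. Since $\min\{1,u\}\le u^\vartheta$, (16) implies
$$\min\{1,q_t(x)\}\le\mu+b^{|x|-L}+C\omega^{\vartheta t}b^{x_--L}.$$
Because $\kappa(b)=1$, each step increases the expectations of $b^{|Y_i|}$ and $b^{(Y_i)_-}$ by at most $b$. Also $t^*=\Theta(L)$ and $\omega^{\vartheta t^*}\le Cb^{L-j}$. For $0\le x\le2j$, the sum in (17) is therefore at most
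$$t^*\mu+t^*(b^{2j}+bt^*)b^{-L}+Cb^{-j}\sum_{i\ge0}\omega^{-\vartheta i}(1+bi)\le o(1)+Cb^{-j}.$$
For large $j$ and $L$, it follows that $W^T_{t^*}\ge c\beta/2$ on $[0,2j]$.

Take $n',q'_*$ from the saturation principle for $c\beta/2$. They do not depend on $j$. On $[0,2j]$, during the next $n'$ steps, (16) gives $q\le o(1)+C\omega^{n'}r^{-j}$. Choose $j>n'$ so large that this is below $q'_*$ for all large $L$. Saturation proves (c). □
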